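# Second-Order Privacy Cost and Minimax Regret in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of policy selection with nuisance-fitted doubly robust (DR) scores obtains pure $\varepsilon$-differential privacy (DP) from public stability bounds $\beta_\mu,\beta_e$ for the outcome and propensity learners. For a library of $M$ policies, its regret contains the first-order term $t(\beta_\mu+\beta_e)$, where $t=\log M/\varepsilon$. We give a mechanism that is private for every learner. Under the same assumptions, its nuisance errors $r_\mu,r_e$ and stability constants enter through the product $(r_\mu+t\beta_\mu)(r_e+t\beta_e)$ and an interaction term that scales as $\varepsilon^{-3/2}$. We prove that both terms are necessary, even for mechanisms that know the learner completely. Under mild side conditions, this determines the minimax regret up to universal constants. In the high-privacy regime, beating the first-order term requires exponentially many fits of a black-box learner. For smooth regularized empirical risk minimization (ERM), one fit suffices.

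## 1 Introduction

A data custodian often needs to publish one policy from a public list while protecting the observational records used to choose it. The candidates are usually compared through DR scores, whose bias is a product of the errors of two fitted nuisance functions (Dudík et al., 2011; Chernozhukov et al., 2018; Athey & Wager, 2021).

The paper *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores*, cited below as [GS], shows that this product structure does not control the global sensitivity of the fitted utility. Its main theorem calibrates the exponential mechanism to a public uniform stability bound for the learners. Privacy then depends on the correctness of that bound, and the regret grows linearly in each stability constant.

That paper gives no lower bound over all private mechanisms, which leaves the following question open:

> *What is the smallest regret that a private mechanism can guarantee, given the accuracy and the stability of the nuisance learners?*

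Our contributions are:

- **A doubly robust privacy cost.** Theorem 1 gives pure DP with no stability assumption. Under the assumptions of [GS], it replaces the first-order stability term by second-order terms. The mechanism needs neither the accuracy nor the stability constants.

- **Matching lower bounds.** Theorem 2 identifies the minimax regret. The rate includes an interaction between the training and scoring samples, which can exceed every other term by a polynomial factor.

- **The number of fits.** At high privacy, the first-order term of [GS] is unavoidable for black-box mechanisms with subexponentially many fits. For smooth ERM, a closed-form mechanism attains the product bound with one fit.

## 2 Related Work

**Private causal estimation and policy selection.** Theorem 2 of [GS] is the closest result, and we keep its model. Lee & Chen (2026) calibrate private treatment-rule learning to the stability of first-stage weights. Niu et al. (2022) use private base learners. Lebeda et al. (2025) allow arbitrary nuisance learners by averaging fits on disjoint folds, following subsample-and-aggregate (Nissim et al., 2007). For selection, that approach trains on a fraction of order $\varepsilon/\log M$ of the data. Our results cover fits on a constant fraction.

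**Privacy beyond global sensitivity.** Our privacy argument adapts the shifted inverse mechanism of Fang et al. (2022) and the monotonization of Linder et al. (2025); see also Asi & Duchi (2020). We do not claim these devices as new. Afzali et al. (2026) extend them to vector outputs. Steinke & Steinke (2026) and Brown et al. (2026) trade subsample size against the number of evaluations, and Proposition 1 borrows the hidden-set idea of their query lower bounds. These general results do not determine the regret of DR selection.

**Lower bounds and stability.** Random-sign mixtures show that the product remainder is unavoidable without privacy (Robins et al., 2009; Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). We combine them with private packing and coupling (Hardt & Talwar, 2010; Acharya et al., 2021), Lipschitz extension (McShane, 1934), and a second-moment form of soft covering (Wyner, 1975). Chen et al. (2022) use stability to avoid sample splitting in non-private DR estimation. To our knowledge, the rate in Theorem 2 and the construction for its interaction term are new.

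## 3 Problem Setup

**Policy value and private selection.** We observe $N=m+n$ independent records $Z=(X,A,Y)$ from $P$, with $K$ actions. We rescale so that outcomes and fitted outcomes lie in $[0,1]$. Let $\mu_{0,a}(x)=\mathbb E[Y\mid A=a,X=x]$ and $e_{0,a}(x)=\mathbb P(A=a\mid X=x)$. We assume consistency, unconfoundedness, and overlap $e_{0,a}\ge\zeta$, so a policy has value $V(\pi)=\mathbb E\mu_{0,\pi(X)}(X)$.

The library $\Pi$ is public and has $M\ge2$ members. Write $\operatorname{Reg}(\pi)=\max_{\pi'\in\Pi}V(\pi')-V(\pi)$. Comparing with a larger class, as [GS] does, adds the same approximation term to every upper bound.

Datasets are adjacent, $D\sim D'$, if they differ in one record. A mechanism is $\varepsilon$-DP if every output probability changes by a factor of at most $e^\varepsilon$ between adjacent datasets.

**The doubly robust score.** A nuisance pair $\eta=(\mu,e)$ has $\mu_a(x)\in[0,1]$ and probability vectors $e(x)$ with entries at least $\zeta$. Its score is

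$$\psi_\pi(Z;\eta)=\mu_{\pi(X)}(X)+\frac{\mathbf 1\{A=\pi(X)\}}{e_{\pi(X)}(X)}\{Y-\mu_{\pi(X)}(X)\}.$$

Put $B=1+\zeta^{-1}$, so $|\psi_\pi|\le B$. Let $\|f\|_2=\max_a\|f_a\|_{L_2(P_X)}$ and $\|f\|_\infty=\max_a\sup_x|f_a(x)|$. We use two standard inequalities ([GS], Lemmas 3 and 2):

$$|P\psi_\pi(\eta)-V(\pi)|\le K\zeta^{-1}\|\mu-\mu_0\|_2\|e-e_0\|_2,\tag{1}$$

$$|\psi_\pi(z;\eta)-\psi_\pi(z;\eta')|\le B\|\mu-\mu'\|_\infty+\zeta^{-2}\|e-e'\|_\infty.\tag{2}$$

**Nuisance learners.** A learner is a deterministic measurable map from ordered samples $S$ of size $m$ to nuisance pairs $\widehat\eta_S$. The next two assumptions are those of [GS].

**Assumption 1** (Accuracy). *With probability at least $1-\alpha_\eta$ over $S\sim P^m$, $\|\widehat\mu_S-\mu_0\|_2\le r_\mu$ and $\|\widehat e_S-e_0\|_2\le r_e$.*

**Assumption 2** (Stability). *For all $S\sim S'$, $\|\widehat\mu_S-\widehat\mu_{S'}\|_\infty\le\beta_\mu$ and $\|\widehat e_S-\widehat e_{S'}\|_\infty\le\beta_e$.*

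We take all four constants in $[0,1]$. Every learner satisfies Assumption 2 with $\beta_\mu=\beta_e=1$.

**The benchmark.** Fix $\alpha\in(0,1)$ and set

$$L=\log(2M/\alpha),\qquad h=\lfloor 2L/\varepsilon\rfloor,\qquad \rho=B\beta_\mu+\zeta^{-2}\beta_e.$$

When the stability constants are public, Theorem 2 of [GS] gives an $\varepsilon$-DP mechanism that satisfies, with probability at least $1-\alpha_\eta-2\alpha$,

$$\operatorname{Reg}(\widehat\pi)\lesssim B\sqrt{\frac Ln}+\frac{BL}{n\varepsilon}+\frac K\zeta r_\mu r_e+\frac{\rho L}{\varepsilon}.\tag{3}$$

The symbols $\lesssim,\asymp$ hide universal constants, and $c,C$ denote positive universal constants.

## 4 Minimax Regret with Learned DR Utilities

### 4.1 Selection from Interleaved Utilities

We replace one utility of bounded sensitivity by a family $U_k(D,\pi)$, $-h\le k\le h$, with

$$U_k(D,\pi)\le U_{k+1}(D',\pi)\qquad\text{for all }D\sim D',\ \pi\in\Pi,\ -h\le k<h.\tag{4}$$

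Let $s(D,\pi)$ be the least $k\in\{0,\dots,h\}$ such that $U_k(D,\pi)\ge\max_{\pi'}U_{-k}(D,\pi')$. If there is none, set $s(D,\pi)=h+1$. Release $\widehat\pi$ with

$$\mathbb P(\widehat\pi=\pi\mid D)\propto\exp\{-\varepsilon s(D,\pi)/2\}.\tag{5}$$

**Lemma 1.** *Under (4), mechanism (5) is $\varepsilon$-DP. Given $D$, with probability at least $1-\alpha$,*

$$\operatorname{Reg}(\widehat\pi)\le2\max_{k,\pi}|U_k(D,\pi)-V(\pi)|.$$

Appendix A contains the proof. The bound involves only the observed dataset, so the product remainder (1) can now be used.

### 4.2 A Doubly Robust Privacy Cost

Assume $n\ge16h$; otherwise (3) is already of constant order. Use the first $N_0=m+\lfloor n/2\rfloor$ records as a training pool and the other $n_1=\lceil n/2\rceil$ for scoring.

For an ordered $m$-tuple $T$ of distinct pool indices, let $\widehat\eta_T$ be the corresponding fit. Let $F_T(\pi)$ be the average of $\psi_\pi(\cdot\,;\widehat\eta_T)$ over the scoring records. For $J\subseteq[N_0]$ with $|J|\le2h$, let $\widehat V_J(\pi)$ be the lower median of $F_T(\pi)$ over all tuples that avoid $J$. Define

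$$U_k(D,\pi)=\frac{2Bk}{n_1}+\min_{|J|\le h-k}\ \max_{J'\supseteq J,\ |J'|\le2h}\widehat V_{J'}(\pi).\tag{6}$$

**Theorem 1** (Privacy and second-order regret). *Run mechanism (5) with the utilities (6).*

*(i) **Privacy.** The mechanism is $\varepsilon$-DP for every learner.*

*(ii) **Statistical utility.** Let $d=\lfloor80hm/N\rfloor$. Under Assumptions 1 and 2, with probability at least $1-4\alpha_\eta-3\alpha$,*

$$\begin{aligned}\operatorname{Reg}(\widehat\pi)\lesssim{}&B\sqrt{\frac Ln}+\frac{BL}{n\varepsilon}+\frac K\zeta\{1\wedge(r_\mu+d\beta_\mu)\}\{1\wedge(r_e+d\beta_e)\}\\&+d\rho\left\{1\wedge\sqrt{\frac{h\log(N/n)+L+\log N}{n}}\right\}.\end{aligned}\tag{7}$$

Appendix B contains the proof.

Since $d\lesssim L/\varepsilon$, bound (7) never exceeds (3) by more than a factor depending on $K$. The failure probability has $4\alpha_\eta$ in place of $\alpha_\eta$. In (3), the stability term stands alone. In (7), it is always multiplied by a second error: either the inflated error of the other learner or a sampling error.

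### 4.3 Matching Lower Bounds

Fix $K=2$, $\zeta=1/4$, and $\alpha_\eta=0.01$. Assume $m\le N/2$ and $\log M\le N(1\wedge\varepsilon)$.

Define the minimax regret $\mathfrak R$ as the infimum of all $x$ with the following property. For every covariate space, library of size $M$, and learner satisfying Assumption 2, some $\varepsilon$-DP mechanism has regret at most $x$, with probability at least $0.9$, under every $P$ for which Assumption 1 holds. The mechanism may depend on the learner in any way and need not use DR scores.

Set

$$\tau=\frac{m\log M}{N\varepsilon},\qquad\mathcal E=\sqrt{\frac{\log M}N}+\frac{\log M}{N\varepsilon},$$

$$R_\mu=1\wedge(r_\mu+\tau\beta_\mu),\qquad R_e=1\wedge(r_e+\tau\beta_e),$$

and define the interaction terms

$$I_\mu=\min\left\{\tau\beta_\mu\sqrt{\tau/N},\ (1\wedge m\beta_\mu)R_e\right\},\qquad I_e=\min\left\{\tau\beta_e\sqrt{\tau/N},\ (1\wedge m\beta_e)R_\mu\right\}.$$

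**Theorem 2** (Minimax regret).

*(i) If $\tau\ge C$, then*

$$\mathcal E+R_\mu R_e+I_\mu+I_e\ \lesssim\ \mathfrak R\ \lesssim\ \mathcal E+R_\mu R_e+I_\mu+I_e+\sqrt{\frac{\log N}N}.\tag{8}$$

*The last term can be omitted, so that the bounds match, if $M\ge N$, or $\tau\ge\log N$, or $\beta_\mu\vee\beta_e\le(\log N)^{-3/2}$.*

*(ii) If $\tau\le c$, then $\mathfrak R\asymp\mathcal E+r_\mu r_e$ for all values of $\beta_\mu,\beta_e$.*

Appendices C and D prove the upper and lower bounds. Part (ii) is the regime of subsample-and-aggregate and is included for completeness. Part (i) is the main result.

The terms have the following interpretation. Privacy forces a mechanism to tolerate about $\log M/\varepsilon$ changed records, and about $\tau$ of them enter a typical fit. This inflates each nuisance error by $\tau\beta$, which gives $R_\mu R_e$. The changed records may also be chosen in view of the scoring sample. That choice selects among exponentially many movements of the fit, and one of them has spurious correlation of order $\sqrt{\tau/N}$ with the scoring residuals. This gives $I_\mu$ and $I_e$.

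**Corollary 1.** *Let $m=n$, $\beta_\mu=\beta_e=\beta\le(\log N)^{-3/2}$, and $t=\log M/\varepsilon\ge C$. Then*

$$\mathfrak R\asymp\sqrt{\frac{\log M}N}+\frac tN+\{1\wedge(r_\mu+t\beta)\}\{1\wedge(r_e+t\beta)\}.$$

The corollary is proved in Appendix C.

**Remark 1.** *With unequal learners, the interaction can dominate. Take $M=2$, $m=n$, $\varepsilon=N^{-1/2}$, $r_\mu=N^{-1/8}$, $\beta_\mu=N^{-5/8}$, $r_e=N^{-3/8}$, and $\beta_e=N^{-1}$. Then $\mathcal E+R_\mu R_e\asymp N^{-1/2}$, but $\mathfrak R\asymp N^{-3/8}$. Bound (3) gives $N^{-1/8}$.*

**Scope of the minimax result.** The lower bounds use specially constructed learners. They show what Assumptions 1 and 2 can guarantee, and a particular learner may permit smaller regret. We do not settle the window $c<\tau<C$, the sharp dependence on $K$ and $\zeta$, or whether the last term of (8) can always be removed.

## 5 The Number of Fits and an ERM Instance

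Computing (6) takes exponential time. Without further structure, exponentially many fits are necessary.

**Proposition 1.** *In the setting of Section 4.3, let $\beta_\mu=\beta_e=\beta$ and $\varepsilon\le cm/N$. There are a covariate space and a library for which the following holds. Suppose a mechanism is $\varepsilon$-DP for every learner satisfying Assumption 2. Suppose it accesses the learner only through at most $e^{c\tau}$ adaptively chosen fits, each on $m$ distinct input records. Then, for some $P$ and some such learner with $r_\mu=r_e=0$, its regret is at least $c(1\wedge\tau\beta)$ with probability greater than $0.1$.*

When $m\asymp N$, this is the first-order term of (3).

The ERM learners in Remark 1 of [GS] have additional structure, because their parameters are stable in Euclidean norm. If their prediction maps are smooth, one fit is enough.

**Proposition 2.** *Suppose $\widehat\eta_S=\eta_{\widehat\theta_S}$, where $\widehat\theta_S\in\mathbb R^p$ and $\|\widehat\theta_S-\widehat\theta_{S'}\|\le\beta$ for all $S\sim S'$, with $\beta$ public. Suppose every $\eta_\theta$ is a nuisance pair. Suppose also that all maps $\theta\mapsto\mu_{\theta,a}(x)$ and $\theta\mapsto e_{\theta,a}(x)$ are $C^2$, with gradient norm and Hessian operator norm at most one. Then there is an $\varepsilon$-DP mechanism that uses one fit and $nM$ evaluations of the score and its gradient. Under Assumption 1, with probability at least $1-\alpha_\eta-3\alpha$,*

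$$\operatorname{Reg}(\widehat\pi)\le C_{K,\zeta}\left\{\sqrt{\frac Ln}+\frac L{n\varepsilon}+\left(r_\mu+\frac{\beta L}\varepsilon\right)\left(r_e+\frac{\beta L}\varepsilon\right)\right\}.$$

Both propositions are proved in Appendix E. The constant in Proposition 2 does not depend on $p$.

**Regularized ERM.** Take $m=n$, constant confidence, $\varepsilon\le1$, and $t=\log M/\varepsilon\le N$. Suppose the penalty $\lambda$ gives the usual bounds $\beta\asymp(m\lambda)^{-1}$ and $r_\mu^2\asymp r_e^2\asymp\lambda+(m\lambda)^{-1}$.

After optimizing $\lambda$, bound (3) has order $\sqrt{t/N}$. The product remainder for fits on $t$ disjoint folds has the same order. With $\lambda=N^{-1/2}+(t/N)^{2/3}$, Proposition 2 gives

$$\sqrt{\log M/N}+(t/N)^{2/3}.$$

The non-private rate is therefore retained for $\varepsilon\gtrsim(\log M/N)^{1/4}$. The other two bounds require $\varepsilon\gtrsim1$.

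## 6 Conclusion

Although double robustness does not bound global sensitivity, it does reduce the regret that privacy requires. Stability is needed only for utility, and its cost is second order. That cost consists of an inflated product remainder and a training–scoring interaction, and both are necessary. Attaining it can require exponentially many black-box fits, but only one fit for smooth ERM.

## Appendix

## A Interleaved Utilities

*Proof of Lemma 1.* Let $D\sim D'$ and $k=s(D,\pi)$. If $k<h$, then for every $\pi'$,

$$U_{k+1}(D',\pi)\ge U_k(D,\pi)\ge U_{-k}(D,\pi')\ge U_{-k-1}(D',\pi').$$

Thus $s(D',\pi)\le k+1$, and this inequality is automatic when $k\ge h$. By symmetry, $s$ has sensitivity at most one. Each weight in (5), and their sum, changes by a factor of at most $e^{\varepsilon/2}$. This gives $\varepsilon$-DP, as in McSherry & Talwar (2007).

A maximizer of $U_0(D,\cdot)$ has $s=0$. Hence $\mathbb P\{s(D,\widehat\pi)=h+1\}\le Me^{-\varepsilon(h+1)/2}\le\alpha$. Outside this event, $U_k(D,\widehat\pi)\ge U_{-k}(D,\pi^\star)$ for some $k\le h$, where $\pi^\star$ maximizes $V$. Comparing each side with $V$ gives the claim. $\square$

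## B Proof of Theorem 1

### B.1 Differential Privacy Guarantee

We verify (4). Replacing a scoring record changes each $F_T$, and hence each median, by at most $2B/n_1$. The linear term in (6) absorbs this change, and the minimum defining $U_k$ ranges over more sets than the one defining $U_{k+1}$.

Now suppose pool record $j$ is replaced. Let $J$ attain the minimum in $U_{k+1}(D',\pi)$. Then $J\cup\{j\}$ is allowed in the minimum for $U_k(D,\pi)$. Every $J'\supseteq J\cup\{j\}$ contains $J$, and $\widehat V_{J'}$ is the same under $D$ and $D'$. Thus (4) holds, and Lemma 1 gives part (i). $\square$

### B.2 Regret Bound

By Lemma 1 and (6), it suffices to bound $|\widehat V_J(\pi)-V(\pi)|$ uniformly over $|J|\le2h$ and $\pi$. The linear term in (6) contributes $O(BL/(n\varepsilon))$. Write

$$G_T(\pi)=F_T(\pi)-P\psi_\pi(\widehat\eta_T),\qquad\|G_T\|=\max_\pi|G_T(\pi)|.$$

**Step 1: most tuples are good.** Call $T$ good if its fit satisfies the bounds in Assumption 1 and

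$$\|G_T\|\le z_0:=B\sqrt{2\log(8M/\alpha)/n_1}.$$

By Hoeffding's inequality, applied conditionally on the pool, each tuple is bad with probability at most $\alpha_\eta+\alpha/4$. By Markov's inequality, with probability at least $1-4\alpha_\eta-\alpha$, at least three quarters of all tuples are good.

If $h=0$, inequality (1) now finishes the proof. It also does so if $\rho=0$, since all fits then coincide. Assume $h\ge1$ and $\rho>0$.

**Step 2: single replacements.** For a pool index $j$, let $\Omega_j$ be the set of pairs $(T,l)$ with $j\in T$ and $l\in[N_0]\setminus T$. Let $T^{j\to l}$ be $T$ with $j$ replaced by $l$, and put $\Xi_j(T,l)=\|G_T-G_{T^{j\to l}}\|$.

By (2), the two scores differ by at most $\rho$ at every record. Therefore $\Xi_j\le2\rho$, and for each policy

$$\mathbb P\{|G_T(\pi)-G_{T^{j\to l}}(\pi)|>x\}\le2e^{-n_1x^2/(2\rho^2)}.$$

Integrating this tail and summing over policies gives $\mathbb E\exp\{n_1\Xi_j^2/(4\rho^2)\}\le3M$. By Markov's inequality, with probability at least $1-\alpha$,

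$$\sum_j\frac1{|\Omega_j|}\sum_{(T,l)\in\Omega_j}\exp\left\{\frac{n_1\Xi_j(T,l)^2}{4\rho^2}\right\}\le\frac{3MN}\alpha.\tag{9}$$

Fix a dataset on which the events of Steps 1 and 2 hold. The remaining argument applies to every $J$, so it needs no union bound over deletion sets.

**Step 3: a coupling.** Let $J=\{j_1,\dots,j_k\}$ with $k\le2h$, and let $J_i=\{j_1,\dots,j_i\}$. Draw a tuple $T_0$ uniformly. At step $i$, draw $l_i$ uniformly from the pool indices outside $J_{i-1}\cup T_{i-1}$. If $j_i\in T_{i-1}$, set $T_i=T_{i-1}^{j_i\to l_i}$. Otherwise set $T_i=T_{i-1}$.

By induction, $T_i$ avoids $J_i$ and its law is invariant under permutations of $[N_0]\setminus J_i$. It is therefore uniform among tuples that avoid $J_i$.

Since $n\ge16h\ge16$, we have $N_0-2h\ge m+n/4$. Each step thus makes a replacement with probability at most $p:=m/(m+n/4)\le4m/N$. The expected number of replacements is at most $8hm/N$.

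Given a replacement at step $i$, the pair $(T_{i-1},l_i)$ is uniform among the members of $\Omega_{j_i}$ that avoid $J_{i-1}$. These members form a fraction

$$\prod_{a=1}^{i-1}\left(1-\frac m{N_0-a}\right)\ge(1-p)^{2h}=(1+4m/n)^{-2h}\ge e^{-\kappa}$$

of $\Omega_{j_i}$, where $\kappa=8h\log(N/n)$. By (9) and Jensen's inequality, the conditional mean of $\Xi_{j_i}$ is at most

$$z_1:=2\rho\left\{1\wedge\sqrt{\frac{\kappa+\log(3MN/\alpha)}{n_1}}\right\}.$$

Consequently, $\mathbb E\|G_{T_k}-G_{T_0}\|\le(8hm/N)z_1$.

**Step 4: the median.** Apply Markov's inequality twice. With probability at least $1-\frac14-\frac1{10}-\frac1{10}>\frac12$ over the coupling:

- $T_0$ is good;
- at most $d$ replacements occur;
- $\|G_{T_k}-G_{T_0}\|\le(80hm/N)z_1$.

On this event the last norm is at most $2dz_1$. Indeed, it is zero if $d=0$, and $80hm/N\le2d$ otherwise. Assumption 2 and (1) then give, for all $\pi$,

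$$|F_{T_k}(\pi)-V(\pi)|\le z_0+2dz_1+\frac K\zeta\{1\wedge(r_\mu+d\beta_\mu)\}\{1\wedge(r_e+d\beta_e)\}.$$

More than half of the tuples avoiding $J$ satisfy this bound, so their median does too. Adding the failure probabilities from Steps 1 and 2 and Lemma 1 proves (7). $\square$

## C Upper Bounds in Theorem 2 and Proof of Corollary 1

*Proof of the upper bounds.* Take $\alpha=0.02$, so the failure probability in Theorem 1 is $0.1$. If $n<16h$, then $\mathcal E\gtrsim1$ and there is nothing to prove. Otherwise $d\lesssim\tau$ and $h\log(N/n)\le hm/n\lesssim\tau$.

For $\tau\le c$ we have $d=0$, which gives part (ii). In general, (7) is at most a constant times

$$\mathcal E+R_\mu R_e+\tau(\beta_\mu+\beta_e)\left\{1\wedge\sqrt{\frac{\tau+\log(MN)}N}\right\}.\tag{10}$$

We may also *freeze* the outcome learner by evaluating it on a fixed public sample. The frozen learner has stability zero and accuracy $r_\mu+(1\wedge m\beta_\mu)$. The same holds for the propensity learner.

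Suppose $\tau\beta_\mu>1$, so $R_\mu=1$. Freezing the outcome learner gives regret $\lesssim\mathcal E+R_e+\tau\beta_e$. Regret is also at most one, so it is $\lesssim\mathcal E+R_\mu R_e$. The case $\tau\beta_e>1$ is symmetric.

Now suppose $\tau\beta\le1$ for both $\beta\in\{\beta_\mu,\beta_e\}$. Each learner contributes to the last term of (10) at most

$$\tau\beta\sqrt{\tau/N}+\mathcal E+\tau\beta\sqrt{\log N/N}.$$

The third summand is at most $\sqrt{\log N/N}$. It is absorbed by the second if $M\ge N$, and by the first if $\tau\ge\log N$. If $\tau<\log N$ and $\beta\le(\log N)^{-3/2}$, it is at most $N^{-1/2}$.

This proves the claim when the minima defining $I_\mu$ and $I_e$ are both attained by their first entries. Otherwise, by symmetry, suppose $(1\wedge m\beta_\mu)R_e<\tau\beta_\mu\sqrt{\tau/N}$. Since $\tau\le m$, we have $\tau\beta_\mu\le1\wedge m\beta_\mu$. It follows that $\tau\beta_e\le R_e\le\sqrt{\tau/N}$.

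Freeze the outcome learner. The product term becomes at most $R_\mu R_e+I_\mu$, and the remaining term satisfies $\tau\beta_e\sqrt{\tau/N}\le\tau/N\le\mathcal E$. $\square$

*Proof of Corollary 1.* Here $\tau=t/2$. If $\tau\beta>1$, then $R_\mu R_e=1$. Otherwise each interaction term is at most $\tau\beta\sqrt{\tau/N}\le(\tau\beta)^2+\tau/N\le R_\mu R_e+\mathcal E$. Apply Theorem 2. $\square$

## D Lower Bounds in Theorem 2

We first give two reductions and then treat each term separately. This suffices because a sum of five nonnegative terms is at most five times their maximum.

### D.1 Learner Extension and Private Packing

Actions are $\pm1$, outcomes are binary, and $y=2Y-1$. We identify $e$ with its coordinate $e_1$. Let $u,v,w$ be the conditional means of $A,y,Ay$ given $X$. If $|u|\le1/2$, this conditional law comes from an unconfounded model with overlap $1/4$: draw the potential outcomes independently of $A$ given $X$. In this model,

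$$e_{0,1}=\frac{1+u}2,\qquad\mu_{0,a}=\frac{1+v}2+\frac{a(w-uv)}{2(1+au)},\qquad\mu_{0,1}-\mu_{0,-1}=\frac{w-uv}{1-u^2}.\tag{11}$$

Every covariate contains a *site* $x=(W,\iota)$, uniform on $\{\pm1\}^M\times[Q]$. The policies are $\pi_j=W_j$. A *table* is a function on the sites. We choose $Q$ last, large enough in particular that $N$ sites are distinct with probability at least $0.99$.

A law has *gap* $\Gamma$ at $j$ if all policies other than $\pi_j$ have regret at least $\Gamma$. Let $d_H$ denote Hamming distance, and put

$$q=\frac{\log M}{40N\varepsilon}\le\frac1{40},\qquad\sigma=qm=\frac\tau{40}.$$

**Lemma 2.** *Let $\{P_\omega\}$ be finitely many laws on a finite space, with nuisance pairs $(\mu_\omega,e_\omega)$. Let $P_\omega^m(\mathcal S_\omega)\ge0.99$. Suppose that, for all $S\in\mathcal S_\omega$ and $S'\in\mathcal S_{\omega'}$,*

$$\|\mu_\omega-\mu_{\omega'}\|_\infty\le r_\mu+\beta_\mu d_H(S,S'),\qquad\|e_\omega-e_{\omega'}\|_\infty\le r_e+\beta_ed_H(S,S').$$

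*Then one learner satisfies Assumption 2, and satisfies Assumption 1 under every $P_\omega$.*

*Proof of Lemma 2.* Use McShane's formula pointwise:

$$\widehat\mu_S=1\wedge\min_{\omega',\,S'\in\mathcal S_{\omega'}}\{\mu_{\omega'}+\beta_\mu d_H(S,S')\}.$$

This is $\beta_\mu$-Lipschitz in $S$. For $S\in\mathcal S_\omega$, it lies between $\mu_\omega-r_\mu$ and $\mu_\omega$. Define $\widehat e_{S,1}$ in the same way with cap $3/4$, and set $\widehat e_{S,-1}=1-\widehat e_{S,1}$. $\square$

**Lemma 3.** *Suppose one stable learner is accurate on families $\mathcal P_1,\dots,\mathcal P_M$, and every law in $\mathcal P_j$ has gap $\Gamma$ at $j$. Let $D^0$ be a random dataset. Suppose that, for each $j$, some mixture of $\{P^N:P\in\mathcal P_j\}$ can be coupled with $D^0$ at Hamming distance at most $\log M/(2\varepsilon)$ with probability at least $0.85$. Then $\mathfrak R\ge\Gamma$.*

*Proof of Lemma 3.* For any $\varepsilon$-DP mechanism, some $\pi_j$ has probability at most $1/M$ on $D^0$. By group privacy, its probability under the $j$th mixture is at most $0.15+\sqrt M/M<0.9$. The same bound holds under some member of $\mathcal P_j$. $\square$

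We use two further facts. First, suppose each record is altered with probability at most $2q$. By Markov's inequality, the number altered exceeds $\log M/(2\varepsilon)$ with probability at most $0.1$.

Second, we may give $P_\omega$ a *flag*. This is an independent covariate coordinate that equals the name $\omega$ with probability $q$ and is blank otherwise. A sample of size $m$ has at least $\sigma/2$ nonblank flags except with probability $e^{-\sigma/8}$. Two such samples from different laws are at distance at least $\sigma/2$. Moreover,

$$R_\mu/80\le r_\mu+\beta_\mu\sigma/2,\qquad R_e/80\le r_e+\beta_e\sigma/2.\tag{12}$$

### D.2 The Sampling and Selection Terms

Add a sign $\varsigma$ to the covariate, and take $u=v=0$ and $w=\varsigma/2$. The nuisances are fixed, so a constant learner is exact. Under $P_j$, let $\mathbb E[\varsigma\mid x]=\theta W_j$. Under $P_0$, let this mean be zero. Since $V(\pi)=\frac12+\frac14\mathbb E[\pi\varsigma]$, the law $P_j$ has gap $\theta/4$ at $j$.

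For $\theta=q$, the laws $P_j$ and $P_0$ are at total variation distance $q/2$. Lemma 3 gives $\mathfrak R\gtrsim\log M/(N\varepsilon)$.

For $\theta^2=\log M/(2N)$, the likelihood ratio of $P_j^N$ to $P_0^N$ has second moment $(1+\theta^2)^N\le\sqrt M$. Choose $j$ whose output probability under $P_0^N$ is at most $1/M$. By Cauchy–Schwarz, its probability under $P_j^N$ is at most $M^{-1/4}<0.9$. Hence $\mathfrak R\gtrsim\mathcal E$.

### D.3 The Product Term

Assume $\tau\ge C$. For $\omega=(j,\xi)$, where $\xi$ is a sign table, let $P_\omega$ have a flag and

$$u=\frac{R_e}{160}\xi(x),\qquad v=-\frac{R_\mu}{160}W_j\xi(x),\qquad w=0.$$

By (11), the treatment effect has sign $W_j$, and the gap at $j$ is at least $R_\mu R_e/(2\cdot160^2)$. Any two outcome regressions differ by at most $R_\mu/80$, and any two propensities by at most $R_e/80$. By (12), Lemma 2 applies to the supported samples with at least $\sigma/2$ flags.

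Let $D^0$ have uniform sites, independent uniform signs $(A,y)$, and blank flags. Fix $j$ and draw $\xi$ uniformly. Given distinct sites, the signs under this mixture are also independent and uniform, because $\frac14(1+uA+vy)$ averages to $\frac14$ at each site. Erasing the flags therefore gives the coupling required by Lemma 3, and $\mathfrak R\gtrsim R_\mu R_e$.

For arbitrary $\tau$, omit the flags, replace $R_\mu,R_e$ by $r_\mu,r_e$, and let $\mathcal S_\omega$ contain all samples. This gives $\mathfrak R\gtrsim r_\mu r_e$ and completes part (ii).

### D.4 The Interaction Terms

We treat both terms together.

- For $I_\mu$, set $(g,g')=(y,A)$, $\beta=\beta_\mu$, and $R=R_e$. Call $\mu$ the *primary* nuisance and $e$ the *secondary* one.
- For $I_e$, set $(g,g')=(A,y)$, $\beta=\beta_e$, and $R=R_\mu$, and exchange these names.

**Lemma 4.** *Let $0<\nu\le1/16$, $0<b\le1/2$, and $0<\gamma\le1$. Put $\nu'=\nu\cos b$ and $\delta=\gamma\sin b$. Given an angle $\Phi$ and a sign $W_j$, draw a uniform sign $\xi$ and set $\Theta=\Phi-b\xi$. Then draw independent signs $g,g'$ with means $\nu\cos\Theta$ and $\gamma W_j\xi\sin\Theta$. After averaging over $\xi$,*

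$$\mathbb Eg=\nu'\cos\Phi,\qquad\mathbb Eg'=-\delta W_j\cos\Phi,\qquad\operatorname{Cov}(g,g')=\nu'\delta W_j\sin^2\Phi.\tag{13}$$

*Under this conditional law, the primary nuisance is within $\nu\delta$ of $(1+\nu'\cos\Phi)/2$, and the secondary nuisance is within $\delta$ of $1/2$.*

*Proof of Lemma 4.* We have $\mathbb E\cos(\Phi-b\xi)=\cos b\cos\Phi$ and $\mathbb E[\xi\sin(\Phi-b\xi)]=-\sin b\cos\Phi$. These give the two means. Also,

$$\mathbb Egg'=\tfrac12\nu\gamma W_j\,\mathbb E[\xi\sin(2\Phi-2b\xi)]=-\nu'\delta W_j\cos2\Phi.$$

The covariance follows from $\cos^2\Phi-\cos2\Phi=\sin^2\Phi$. The nuisance bounds follow from (11), since $|u|\le1/2$ and $|w-uv|\le\nu\delta$. $\square$

We take $2\pi/b$ to be an integer, and angles lie in the finite group $b\mathbb Z/2\pi\mathbb Z$. Call an angle table $\Phi$ *balanced* if

$$\mathbb E_x[\sin^2\Phi(x)\,\mathbf 1\{W_l\ne W_j\}]\ge1/8\qquad\text{for all }l\ne j.$$

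For a uniform table, each of these finitely many averages converges in probability to $1/4$ as $Q\to\infty$. We may thus assume it is balanced with probability at least $0.99$. By (11) and (13), a balanced table gives gap $\nu'\delta/8$ at $j$.

**Parameters.** Assume $\tau\ge C$. If $\tau\beta>1$, the interaction term is at most $R_\mu R_e$, which is already covered. If $\beta R=0$, it vanishes. In the remaining case set

$$\nu=\frac{1\wedge m\beta}{16},\qquad H=\lfloor e^{\sigma/32}\rfloor.$$

Let $b$ be the largest number at most $\beta\sigma/(14\nu)$ for which $2\pi/b$ is an integer. Since $\tau\beta\le16\nu$, we have $b\le1/35$ and $\nu b\asymp\tau\beta$. Put

$$\gamma=\min\left\{\sqrt{\frac{\log H}{2N}},\ \frac R{160\sin b}\right\}\le1.$$

The gap then has the order of the interaction term:

$$\nu'\delta/8\asymp\min\{\tau\beta\sqrt{\tau/N},\ (1\wedge m\beta)R\}.$$

**The laws.** An index is $\omega=(j,k,\Phi,(\xi_i)_{i\in[H]\setminus\{k\}})$. Here $j\in[M]$, $k\in[H]$, $\Phi$ is a balanced angle table, and each $\xi_i$ is a sign table. Under $P_\omega$, a covariate consists of:

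1. a uniform site $x$ and a flag;
2. the entire table $\Psi=\Phi+b\sum_{i\ne k}\xi_i$;
3. $H$ slots. Slot $k$ is blank. Each other slot $i$ independently holds the entire table $\xi_i$ with probability $q$, and is blank otherwise.

Given the covariate, $(g,g')$ has law (13) at angle $\Phi(x)$. The nuisances depend only on the site, which defines them on the whole finite covariate space.

**A stable and accurate learner.** Let $\mathcal S_\omega$ consist of the supported samples that have at least $\sigma/2$ flags and satisfy, for every nonempty $\mathcal K\subseteq[H]\setminus\{k\}$,

$$\#\{\text{records with a filled slot in }\mathcal K\}\ge\tfrac18\min\{\sigma|\mathcal K|,m\}.\tag{14}$$

If $l=|\mathcal K|\le1/q$, this count is binomial with mean at least $\sigma l/2$. It falls below $\sigma l/4$ with probability at most $e^{-\sigma l/16}$. The union bound over these sets is at most

$$\sum_{l\ge1}H^le^{-\sigma l/16}\le\sum_{l\ge1}e^{-\sigma l/32}.$$

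For a larger set, a subset of size $\lfloor1/q\rfloor$ already gives a count of at least $m/8$. Thus $P_\omega^m(\mathcal S_\omega)\ge0.99$ when $\tau\ge C$.

Take $S\in\mathcal S_\omega$ and $S'\in\mathcal S_{\omega'}$ with $\omega\ne\omega'$, and let $\ell=d_H(S,S')\ge\sigma/2$. The secondary nuisances differ by at most $2\delta\le R/80$, which suffices by (12). We show that the primary nuisances differ by at most $\beta\ell$.

If $\ell\ge m/8$, they differ by at most $\nu+2\nu\delta\le2\nu\le\beta\ell$.

If $\ell<m/8$, the samples share a record, so $\Psi=\Psi'$. Let $\mathcal K=\{i\notin\{k,k'\}:\xi_i\ne\xi_i'\}$. A record of $S$ with a filled slot in $\mathcal K$ cannot occur in $S'$. Hence (14) gives $|\mathcal K|\le8\ell/\sigma$. Because $\Psi=\Psi'$, the circular distance between $\Phi(x)$ and $\Phi'(x)$ is at most $b(2|\mathcal K|+2)\le20b\ell/\sigma$ at every site. By Lemma 4 and $\delta\le b$, the primary nuisances differ by at most

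$$\frac{10\nu b\ell}\sigma+2\nu\delta\le\frac{14\nu b\ell}\sigma\le\beta\ell.$$

Lemma 2 now supplies the learner.

**The reference dataset.** Draw a uniform angle table $\Theta$ and uniform sign tables $\xi_1,\dots,\xi_H$, all independent. Draw distinct sites $x_1,\dots,x_N$ uniformly. Every record of $D^0$ has a blank flag and the table $\Psi=\Theta+b\sum_i\xi_i$. Each of its $H$ slots is filled independently with probability $q$. Given the tables and sites, all signs are independent, $g_t$ has mean $\nu\cos\Theta(x_t)$, and $g_t'$ has mean zero. The law of $D^0$ does not depend on $j$.

**Planting a correlation.** Fix $j$. Modify this experiment by drawing $k$ uniformly from $[H]$ and giving $g_t'$ the mean $\gamma W_j(x_t)\xi_k(x_t)\sin\Theta(x_t)$. On the joint space of tables and data, the likelihood ratio to the reference experiment is

$$\frac1H\sum_{k=1}^H\prod_{t=1}^N\{1+\gamma g_t'W_j(x_t)\xi_k(x_t)\sin\Theta(x_t)\}.$$

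Under the reference law, the signs $\xi_k(x_t)$ are independent and uniform given the sites, $\Theta$, and the $g_t'$. In the second moment of the ratio, each cross term therefore has mean one. Each diagonal term has mean at most $(1+\gamma^2)^N\le\sqrt H$. The $\chi^2$ divergence is thus at most $H^{-1/2}$. For $\tau\ge C$, the two experiments can be coupled to agree with probability at least $0.99$.

**Erasing one slot.** In the modified experiment, set $\Phi=\Theta+b\xi_k$ and $\omega=(j,k,\Phi,(\xi_i)_{i\ne k})$. Blank slot $k$ in every record, and insert the flag $\omega$ independently with probability $q$. Each record changes with probability at most $2q$.

Since $\Theta$ is uniform, $\xi_k$ is independent of $\omega$. The altered covariates depend on the tables only through $\omega$. Given $\omega$, Lemma 4 therefore shows that the new dataset has law $P_\omega^N$ conditioned on distinct sites.

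Restricting to balanced $\Phi$ and removing the conditioning on sites cost at most $0.02$ in total variation. The total failure probability of the coupling is at most $0.01+0.1+0.02<0.15$. Lemma 3 gives $\mathfrak R\gtrsim I_\mu$ and $\mathfrak R\gtrsim I_e$, completing the proof of Theorem 2. $\square$

## E Proofs of Propositions 1 and 2

### E.1 Black-Box Mechanisms with Few Fits

*Proof of Proposition 1.* Assume $\beta>0$. Use Lemma 4 with $(g,g')=(y,A)$, $\nu=1/16$, and $\gamma=1$. Let $b$ be the largest number at most $(1\wedge\beta\sigma)/2$ for which $2\pi/b$ is an integer. A covariate is a site together with an independent label, uniform on $[0,1]$. Let $P_{j,\Phi}$ have conditional law (13) and nuisances $\eta_{j,\Phi}$. For balanced $\Phi$, its gap at $j$ is at least a constant times $1\wedge\tau\beta$.

Fix $j$. Draw independent uniform tables $\Theta,\xi$ and put $\Phi=\Theta+b\xi$. Generate $D$ at distinct uniform sites, with signs of means $\nu\cos\Theta(x)$ and $W_j\xi(x)\sin\Theta(x)$. Given $\Phi$, its law is $P_{j,\Phi}^N$ conditioned on distinct sites. Averaging instead over $\xi$ with $\Theta$ fixed shows that the law of $(\Theta,D)$ does not depend on $j$.

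Let $\eta^\Theta$ have both outcome regressions equal to $(1+\nu'\cos\Theta)/2$ and propensity $1/2$. By Lemma 4, it is uniformly within $b$ of $\eta_{j,\Phi}$.

Form $D'$ by redrawing each label independently with probability $q$. For a sample $S$, let $f(S)$ be the minimum of one and $2/\sigma$ times the number of its records that carry a new label. The learner

$$\widetilde\eta_S=\{1-f(S)\}\eta_{j,\Phi}+f(S)\eta^\Theta$$

satisfies Assumption 2, because $2b/\sigma\le\beta$.

On $D$, almost surely every fit of this learner equals $\eta_{j,\Phi}$. The mechanism therefore behaves as it does with the constant exact learner. If the proposition failed, it would output $\pi_j$ with probability at least $0.88$, after allowing for distinctness and balance.

Next, run the mechanism on $D'$ with the constant learner $\eta^\Theta$. Its output law does not depend on $j$, so we can choose $j$ with output probability at most $1/M$. This run is independent of the set of redrawn positions. Each requested sample thus contains at least $\sigma/2$ new labels, except with probability $e^{-\sigma/8}$. When all of them do, the run is identical to the one with $\widetilde\eta$.

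Apply group privacy for each realization of $(D,D',\widetilde\eta)$ and average. This gives

$$0.88\le0.1+\sqrt M\{M^{-1}+e^{c\tau-\sigma/8}\}.$$

The condition on $\varepsilon$ gives $\log2\le\log M\le c\tau$. For small enough $c$, it follows that $\sqrt M e^{c\tau-\tau/320}\le0.01$. The right side is then below $0.82$, a contradiction. $\square$

### E.2 One Fit for Smooth Learners

*Proof of Proposition 2.* The construction follows the idea of smooth sensitivity (Nissim et al., 2007). Fit $\widehat\theta$ on the first $m$ records, and let $P_n$ average over the other $n$. Suppressing the action $\pi(X)$ and the covariate,

$$\nabla_\theta\psi_\pi=\left(1-\frac{\mathbf 1\{A=\pi(X)\}}e\right)\nabla\mu-\frac{\mathbf 1\{A=\pi(X)\}(Y-\mu)}{e^2}\nabla e.\tag{15}$$

Differentiating once more shows that the gradient and Hessian of the score have norm at most $\Lambda=6\zeta^{-3}$. For $0\le k\le h$, define

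$$F(D,\pi)=P_n\psi_\pi(\eta_{\widehat\theta}),\qquad G(D)=\max_\pi\|P_n\nabla_\theta\psi_\pi(\eta_{\widehat\theta})\|,$$

$$\Delta_k(D)=k\{\beta G(D)+2B/n\}+k^2\Lambda\beta(\beta+2/n),\qquad U_{\pm k}=F\pm\Delta_k.$$

For $D\sim D'$, consider the two possible blocks of the replaced record. Taylor's theorem and the bounds on the score and its derivatives give

$$|F(D,\pi)-F(D',\pi)|\le\beta G(D')+\frac{\Lambda\beta^2}2+\frac{2B}n,\qquad|G(D)-G(D')|\le\Lambda\left(\beta+\frac2n\right).$$

Therefore

$$\Delta_{k+1}(D')-\Delta_k(D)\ge\beta G(D')+\frac{2B}n+(k+1)\Lambda\beta\left(\beta+\frac2n\right)\ge|F(D,\pi)-F(D',\pi)|.$$

This inequality and its version with $D,D'$ exchanged give (4) for nonnegative and negative indices. Lemma 1 proves privacy.

For utility, condition on a fit satisfying Assumption 1. Taking conditional expectations given $X$ in (15) shows that

$$\|P\nabla_\theta\psi_\pi\|\le K(\zeta^{-1}r_e+\zeta^{-2}r_\mu).$$

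The quantity $\|(P_n-P)\nabla_\theta\psi_\pi\|$ has mean at most $\Lambda/\sqrt n$ and bounded differences $2\Lambda/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\alpha$,

$$G(D)\le C_{K,\zeta}\{r_\mu+r_e+\sqrt{L/n}\}.$$

By Hoeffding's inequality and (1), with probability at least $1-\alpha$,

$$\max_\pi|F(D,\pi)-V(\pi)|\le C_{K,\zeta}\{\sqrt{L/n}+r_\mu r_e\}.$$

If $h\beta>1$, the claimed bound is trivial. Otherwise

$$\Delta_h(D)\le C_{K,\zeta}\{h\beta(r_\mu+r_e)+(h\beta)^2+\sqrt{L/n}+h/n\}.$$

Lemma 1 and $h\le2L/\varepsilon$ complete the proof. $\square$
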